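# THE EXACT RANGE OF WEIGHTED TAIL APPROXIMATIONS FOR STOCHASTIC DIFFERENCE EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail empirical quantile function of a stochastic difference equation is known to have a Gaussian approximation if the number $k_n$ of order statistics grows neither too slowly nor too fast. For nonnegative coefficients that satisfy a density condition and a moment condition, we determine exactly which $k_n$ are admissible. Let $\kappa$ be the tail exponent. If the coefficients have a moment of order greater than $\kappa+1$, then $k_n=o(n^{2/(2+\kappa)})$ is necessary under scale normalization. With a moment of order greater than $\kappa+2$, $k_n=o(n^{4/(4+\kappa)})$ is necessary under any affine normalization. Every smaller positive exponent is the critical one for some equation. For the squared Gaussian ARCH(1) process and all ARCH coefficients outside a discrete set, the tail deviates from a generalized Pareto tail by a log-periodic term. Hence the second order condition of de Haan and Stadtmüller fails, and the critical exponent under affine normalization is determined by a complex root of an equation for the gamma function. The proof that the oscillation is present is arithmetic.

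*Key words and phrases.* ARCH process, Hill estimator, Mellin transform, second order condition, stochastic difference equation, tail empirical quantile function.

## 1. Introduction.

Whoever estimates the risk of a large loss from the $k_n$ largest of $n$ observations has to choose $k_n$. A large value reduces the variance, but the usual confidence intervals are valid only as long as the error of the Pareto approximation is negligible. For financial time series this error is hard to assess, because the standard models define the marginal distribution only implicitly.

Consider the stationary solution of
$$X_i=A_iX_{i-1}+B_i,\tag{1.1}$$
where the $(A_i,B_i)$ are i.i.d. copies of a nonnegative vector $(A,B)$ with $EA^\kappa=1$ for some $\kappa>0$. Squared ARCH(1) processes are the main example. Under mild conditions, Kesten (1973) proved that the marginal distribution function (d.f.) $F$ satisfies $\bar F(x):=1-F(x)\sim cx^{-\kappa}$. Thus the extreme value index is $\gamma=1/\kappa$.

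Let $k_n$ be an intermediate sequence, that is, $k_n\to\infty$ and $k_n/n\to0$. Let $Q_n(t):=X_{n-[k_nt]:n}$, $0<t\le1$, be the tail empirical quantile function (q.f.), and put
$$z_\gamma(t):=\frac{t^{-\gamma}}\gamma,\qquad \|z\|:=\sup_{0<t\le1}\frac{t^{\gamma+3/4}}{1-\log t}|z(t)|.$$
Denote by $e$ a centered Gaussian process with covariance function
$$r(x,y):=\min(x,y)+\sum_{i=1}^\infty E\big(\min(x,y\Pi_i^\kappa)+\min(y,x\Pi_i^\kappa)\big),\qquad \Pi_i:=A_1\cdots A_i,$$
and let $e_\gamma(t):=t^{-\gamma-1}e(t)$. Building on Stărică (1999), Drees [(2000), Corollary 4.1] showed that, for suitable versions,
$$\Big\|k_n^{1/2}\Big(\frac{Q_n-b_n}{a_n}-z_\gamma\Big)-e_\gamma\Big\|\longrightarrow0\quad\text{in probability}\tag{1.2}$$
with $a_n=\gamma F^{-1}(1-k_n/n)$ and $b_n=0$. He assumed that $\bar F(x)=cx^{-\kappa}(1+O(x^{-\kappa\rho}))$ for some $\rho>0$ and that
$$\log^2n\,\log^4(\log n)=o(k_n),\qquad k_n=o\big(n^{2\rho/(2\rho+1)}\big).\tag{1.3}$$
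The asymptotic normality of many estimators of $\gamma$ follows from (1.2). We ask how far (1.3) can be relaxed.

For the unweighted tail empirical process of geometrically ergodic Markov chains, Kulik, Soulier and Wintenberger (2019) showed that no logarithmic lower bound on $k_n$ is needed. The upper bound is more delicate, since its optimality requires a *lower* bound on the remainder in Kesten's theorem.

Goldie (1991) obtained polynomial upper bounds on this remainder, in which the complex roots of $EA^s=1$ enter through a contour integral. See Buraczewski, Damek and Przebinda (2015) for higher dimensions. That such roots can produce log-periodic corrections is familiar in physics [de Calan, Luck, Nieuwenhuizen and Petritis (1985); Jögi, Sornette and Blank (1998)]. Their contributions may vanish, however. Baek, Pipiras, Wendt and Abry (2009) proved a weak form of second order regular variation which points instead to a correction of order $x^{-\kappa-1}$. As far as we know, it has remained undecided which correction dominates, even for the Gaussian ARCH(1) process. Yet second order conditions are the basis of bias corrections for financial data [e.g., de Haan, Mercadier and Zhou (2016)].

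In Section 2 we identify the leading remainder term and show that it cannot be arbitrarily small. Section 3 gives a necessary and sufficient condition for (1.2), and describes the Hill and maximum likelihood estimators at the boundary of the admissible range. In Section 4 we treat squared Gaussian ARCH(1) processes. The main step there is to prove that the first complex root does contribute, except possibly for a discrete set of parameters. The proofs are given in Section 5.

## 2. Second order behavior of the stationary tail.

We use the following conditions, where $j\in\{0,1,2\}$.

**(D)** $A$ has a Lebesgue density. Either $(A,B)$ has a Lebesgue density, or $B=b_0+b_1A$ with constants $b_0,b_1\ge0$ that are not both 0.

**(M$_j$)** $EA^\kappa=1$ for some $\kappa>0$, and $E(A+B)^{\sigma_0}<\infty$ for some $\sigma_0>\kappa+j$.

Condition (D) covers squared ARCH(1) processes and squared GARCH(1,1) volatilities with absolutely continuous innovations. Throughout, $j=1$ refers to approximation by a Pareto tail and $j=2$ to approximation by a shifted Pareto tail.

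Let $X$ have d.f. $F$ and be independent of $(A,B)$. Put
$$\varphi(s):=EA^s,\qquad M(s):=EX^s.$$
The function $M$ is defined for $0<\operatorname{Re}s<\kappa$ and extends meromorphically to $0<\operatorname{Re}s<\sigma_0$ (Lemma 5.1). Each pole has the form $s+l$ with $\varphi(s)=1$ and $l\in\mathbb N_0$. With $\inf\emptyset=\infty$, define
$$\delta_*:=\inf\{\operatorname{Re}s-\kappa:\ s\text{ is a nonreal pole of }M\}>0,\qquad \delta_j:=\min(j,\delta_*).$$
Let $d_j+1$ be the highest order of a nonreal pole on the line $\operatorname{Re}s=\kappa+\delta_j$, with $d_j:=0$ if there is none. Finally, let
$$\eta_j(x):=x^{-\delta_j}\log^{d_j}x,\qquad m:=\frac{E(A^\kappa B)}{\varphi(\kappa+1)-1}>0,\qquad m_1:=0,\quad m_2:=m.$$
A trigonometric polynomial means a finite sum $\sum_\omega c_\omega e^{i\omega u}$ with arbitrary real frequencies.

**THEOREM 2.1.** *Let $j\in\{1,2\}$ and assume* (D) *and* (M$_j$). *There is a real trigonometric polynomial $p_j\not\equiv0$ such that*
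$$\bar F(x-m_j)=cx^{-\kappa}\Big(1+\eta_j(x)\big(p_j(\log x)+o(1)\big)\Big),\qquad x\to\infty.\tag{2.1}$$
*If $\delta_*<j$, then $p_j$ has no constant term. It is constant if and only if $\delta_*>j$, and in that case*
$$p_1=-\kappa m,\qquad p_2=-\frac{\kappa(\kappa+1)\,E\big(A^\kappa(B+m-mA)^2\big)}{2(\varphi(\kappa+2)-1)},\tag{2.2}$$
*respectively.*

So the relative error of the Pareto approximation is never $o(x^{-1})$ under (M$_1$). Under (M$_2$), no shift makes it $o(x^{-2})$.

Let $\mathscr E_1:=\operatorname{span}(z_\gamma)$ and $\mathscr E_2:=\operatorname{span}(z_\gamma,1)$. The two customary second order conditions can be stated as follows.

**(SO$_j$)** There are functions $a>0$ and $b$, with $b=0$ if $j=1$, and a function $\Phi$ of constant sign with $\Phi(0+)=0$, such that
$$\frac1{\Phi(v)}\Big(\frac{F^{-1}(1-vt)-b(v)}{a(v)}-z_\gamma(t)\Big)$$
converges for all $t>0$, as $v\downarrow0$, to a function outside $\mathscr E_j$.

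Here (SO$_1$) is second order regular variation, and (SO$_2$) is the condition of de Haan and Stadtmüller (1996).

**COROLLARY 2.1.** *Under the assumptions of Theorem 2.1,* (SO$_j$) *holds if and only if $\delta_*>j$.*

The following examples show that the roots of $\varphi=1$ give the best bound on $\delta_j$ that depends on the law of $A$ only. They also show that the roots do not determine $\delta_j$, and that the moment condition matters.

**PROPOSITION 2.1.** (i) *Let $j\in\{1,2\}$. Suppose $A$ has a density, $EA^\kappa=1$ and $EA^{\sigma_0}<\infty$ for some $\sigma_0>\kappa+j$. Then there is a bounded, absolutely continuous $B$, independent of $A$, such that all roots of $\varphi=1$ with $\kappa<\operatorname{Re}s\le\kappa+j$ are poles of $M$. For every $\kappa>0$, each value $\delta_j\in(0,j]$ occurs with $d_j=0$.*

(ii) *Let $B=A$ have a density proportional to $a^2(1+a)^{-\kappa-6}$. Then* (M$_2$) *holds and $\delta_*=\infty$. Nevertheless, as $\kappa\to\infty$, the equation $\varphi=1$ has nonreal roots with $\operatorname{Re}s-\kappa\to0$.*

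(iii) *Let $B=1$ and $P\{A>a\}=(1+a)^{-\kappa-1}$. Then all moments of $A$ of positive order less than $\kappa+1$ are finite, and $\bar F(x)=x^{-\kappa}$ for $x\ge1$.*

The stationary laws in (ii) and (iii) belong to the beta family of Chamayou and Letac (1991).

## 3. The admissible numbers of order statistics.

We say that **(W$_1$)** holds if (1.2) is true for some $a_n>0$ and $b_n=0$. We say that **(W$_2$)** holds if (1.2) is true for some $a_n>0$ and $b_n\in\mathbb R$. Put
$$N_{n,j}:=\Big(\frac{n^{2\delta_j}}{\log^{2\kappa d_j}n}\Big)^{1/(2\delta_j+\kappa)}.$$

**THEOREM 3.1.** *Let $j\in\{1,2\}$, assume* (D) *and* (M$_j$), *and let $k_n$ be any intermediate sequence. Then*
$$(\mathrm W_j)\quad\Longleftrightarrow\quad k_n=o(N_{n,j}).$$
*In that case one may take $a_n=\gamma(F^{-1}(1-k_n/n)+m_j)$ and $b_n=-m_j$.*

Thus the first condition in (1.3) can be dropped. Under (M$_1$), the exponent in the second can never exceed $2/(2+\kappa)$. A location correction may enlarge the range, but under (M$_2$) not beyond the exponent $4/(4+\kappa)$. By Proposition 2.1(i), these exponents and all smaller positive ones occur. In contrast, for the equation in Proposition 2.1(iii), Lemma 5.2 below yields (W$_1$) whenever $k_n=O(n^{1-\varepsilon})$ for some $\varepsilon>0$.

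Now let $\hat\gamma_{n,1}$ be the Hill estimator and $\hat\gamma_{n,2}$ the maximum likelihood estimator in the generalized Pareto model, as in Drees (2000). Their asymptotic variances are $\sigma_1^2=\gamma^2r(1,1)$ and $\sigma_2^2=(1+\gamma)^2r(1,1)$. Put
$$x_n:=(cn/k_n)^\gamma,\qquad\lambda_n:=k_n^{1/2}\eta_j(x_n).$$
For $p_j(u)=\sum c_\omega e^{i\omega u}$, define $\tilde p_j(u):=\sum c_\omega\,w_j(\gamma\delta_j-i\gamma\omega)e^{i\omega u}$, where
$$w_1(\zeta):=-\frac{\gamma\zeta}{1+\zeta},\qquad w_2(\zeta):=\frac{(1+\gamma)\zeta(\zeta-\gamma)}{(1+\zeta)(1+\gamma+\zeta)}.$$

**COROLLARY 3.1.** *Under the assumptions of Theorem 3.1, if $k_n=O(N_{n,j})$, then*
$$k_n^{1/2}(\hat\gamma_{n,j}-\gamma)-\lambda_n\tilde p_j(\log x_n)\longrightarrow\mathscr N(0,\sigma_j^2)\quad\text{weakly}.\tag{3.1}$$
*Suppose that $k_n/N_{n,j}$ has a limit in $(0,\infty)$. If $\delta_*>j$, then $k_n^{1/2}(\hat\gamma_{n,j}-\gamma)$ has a normal limit with nonzero mean. If $\delta_*\le j$, it has no limit distribution.*

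For instance, if $\delta_*>1$, the asymptotic bias of the Hill estimator is $m/((\kappa+1)x_n)$.

## 4. Gaussian ARCH(1) time series.

Let $Y_i=(b+\alpha Y_{i-1}^2)^{1/2}Z_i$ be stationary, with i.i.d. standard normal $Z_i$ and $b>0$. Here $0<\alpha<\bar\alpha:=\exp(-E\log Z_1^2)\approx3.56$. The squares $X_i=Y_i^2$ solve (1.1) with $A=\alpha Z_1^2$ and $B=bZ_1^2$, and (D) and (M$_2$) hold. We have $\varphi=\exp L$ with
$$L(s):=s\log(2\alpha)+\log\Gamma(s+\tfrac12)-\tfrac12\log\pi,$$
where the branch is real on the positive axis. Moreover,
$$m=\frac{b(2\kappa+1)}{\alpha(2\kappa+1)-1}.$$

The equation in Proposition 2.1(ii) has the same form, with $B$ proportional to $A$. Locating the roots of $\varphi=1$ is therefore not enough, and the essential assertion below is (ii).

**THEOREM 4.1.** *The equation $L(s)=2\pi i$ has exactly one solution $s_\alpha=\kappa+\delta(\alpha)+i\omega(\alpha)$ with $\delta(\alpha)>0$.*

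(i) *For all $\alpha$ one has $\delta(\alpha)<2$. Moreover, $\delta(\alpha)>1$ if $\alpha\ge0.1$, $\delta(\alpha)<1$ if $\alpha\le0.07$, and $\delta(\alpha)\sim4\pi^2\alpha/\mathrm e$ as $\alpha\downarrow0$.*

(ii) *Always $\delta_*\ge\delta(\alpha)$. There is a set $\mathscr D$ without accumulation points in $(0,\bar\alpha)$ such that, for $\alpha\notin\mathscr D$, one has $\delta_*=\delta(\alpha)$, $d_1=d_2=0$ and*
$$P\{Y_1^2>x\}=c(x+m)^{-\kappa}+x^{-\kappa-\delta(\alpha)}\big(C\cos(\omega(\alpha)\log x+\vartheta)+o(1)\big)\tag{4.1}$$
*with constants $C\neq0$ and $\vartheta\in\mathbb R$.*

Together with Sections 2 and 3, this gives the following.

**COROLLARY 4.1.** *Consider the squared Gaussian ARCH(1) process and an intermediate sequence $k_n$.*

(i) *For every $\alpha\ge0.1$,* (SO$_1$) *holds, and* (W$_1$) *is equivalent to $k_n=o(n^{2/(2+\kappa)})$.*

(ii) *For every $\alpha\notin\mathscr D$,* (SO$_2$) *fails, and* (W$_2$) *is equivalent to $k_n=o(n^{2\delta(\alpha)/(2\delta(\alpha)+\kappa)})$. If $k_n$ is asymptotic to a positive multiple of this power, then $k_n^{1/2}(\hat\gamma_{n,2}-\gamma)$ has no limit distribution.*

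(iii) *If $\alpha\notin\mathscr D$ and $\delta(\alpha)\le1$ (as is the case for $\alpha\le0.07$), then the assertions of* (ii) *also hold for* (SO$_1$), (W$_1$) *and the Hill estimator.*

Thus the correction suggested by Baek et al. (2009) is the leading one for $\alpha\ge0.1$. For $\alpha\le0.07$ outside $\mathscr D$, it is not. As $\alpha\downarrow0$ outside $\mathscr D$, the critical exponent is asymptotic to $4\pi^2/\kappa^2$, whereas that correction would give $2/\kappa$.

**REMARK 1.** (i) We do not know whether $\mathscr D$ is empty.

(ii) Corollary 4.1 concerns the squares. For $|Y_1|$, the constant $m$ in (4.1) no longer acts as a shift. The proof of Corollary 2.1 shows that the d.f. of $|Y_1|$ satisfies both second order conditions if $\alpha\ge0.1$, and neither if $\alpha\le0.07$ and $\alpha\notin\mathscr D$.

The idea behind Theorem 4.1(ii) is as follows. The amplitude $C$ is an expectation under the unknown stationary law. We follow the complex curve $L(s)=2\pi i$ from a point where $\alpha$ is real to a point where $s$ is an integer and $\alpha$ is nonreal. There the amplitude reduces to a rational expression in $\alpha$. This expression is an algebraic conjugate of the one that gives Kesten's constant $c$, and so it cannot vanish.

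## 5. Proofs.

We write $K$ for a constant whose value may change between occurrences. We repeatedly use two elementary facts about a trigonometric polynomial $p$. First, there is a sequence $u_n\to\infty$ with $p(u_n+\cdot)\to p$ uniformly. Second, every sequence of translates of $p$ has a uniformly convergent subsequence, and the coefficients of the limit have the same moduli as those of $p$.

Let $\mathscr Kf(x):=Ef((x-B)/A)$ for bounded $f$ on $\mathbb R$, so that $\mathscr K\bar F=\bar F$. The Mellin transform identity in the next proof is classical, and the splitting in its last step is in the spirit of Stone (1966).

**LEMMA 5.1.** *Assume* (D) *and* (M$_0$).

(i) *$M$ extends meromorphically to $0<\operatorname{Re}s<\sigma_0$. Each pole has the form $s+l$ with $\varphi(s)=1$ and $l\in\mathbb N_0$. The real poles are simple, $\kappa$ is a pole, and all other poles satisfy $\operatorname{Re}s>\kappa$. In each closed substrip, $M$ has finitely many poles and grows at most polynomially as $|\operatorname{Im}s|\to\infty$.*

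(ii) *Let $\sigma\in(\kappa,\sigma_0)$ differ from the real parts of all poles. Let $\sum c_{s,l}\,l!\,(s-z)^{-l-1}$ be the sum of the principal parts of $M(z)/z$ at the poles with $\operatorname{Re}s<\sigma$, and put*
$$H(x):=\sum c_{s,l}\,x^{-s}\log^lx\,1_{[1,\infty)}(x).$$
*Then $\bar F-H$ and $\mathscr KH-H$ are $O(x^{-\sigma})$ as $x\to\infty$.*

**PROOF.** (i) For $N\in\mathbb N_0$, $y,b>0$ and $\xi:=\operatorname{Re}s>N$, let
$$\varrho_N(s;y,b):=(y+b)^s-\sum_{l=0}^N\binom sl b^ly^{s-l}=(N+1)\binom s{N+1}\int_0^b(b-v)^N(y+v)^{s-N-1}dv.$$
Then, locally uniformly in $\xi$,
$$|\varrho_N(s;y,b)|\le K(1+|s|)^{N+1}\big(b^\xi+b^{N+1}y^{\xi-N-1}1_{\{\xi>N+1\}}\big).\tag{5.1}$$
Since $EX^p<\infty$ for $0<p<\kappa$, the function $\psi_N(s):=E\varrho_N(s;AX,B)$ is holomorphic and of polynomial growth for $N<\operatorname{Re}s<\min(\kappa+N+1,\sigma_0)$. Consider the identity
$$(1-\varphi(s))M(s)=\sum_{l=1}^N\binom slE(A^{s-l}B^l)M(s-l)+\psi_N(s).\tag{5.2}$$
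For $N=0$ and $0<\operatorname{Re}s<\kappa$, it holds because $AX+B$ has d.f. $F$. The right-hand sides for $N-1$ and $N$ agree where their strips overlap. Hence (5.2) extends $M$ by induction on $N$.

Since $A$ has a density, $|\varphi(s)|<1$ for $0<\operatorname{Re}s\le\kappa$, $s\ne\kappa$. By the Riemann–Lebesgue lemma, $\varphi(s)\to0$ as $|\operatorname{Im}s|\to\infty$, uniformly in closed substrips. Convexity gives $\varphi'(\kappa)>0$ and $\varphi>1$ on $(\kappa,\sigma_0)$. Together with $\psi_0(\kappa)>0$, these facts prove (i).

(ii) Increasing $\sigma$ slightly, we may assume that $\sigma-\operatorname{Re}s\notin\mathbb Z$ for all poles $s$ that occur in $H$. Let $R:=\bar F-H$, which is bounded on $\mathbb R$. For $0<\operatorname{Re}z<\kappa$, the integral $\int_0^\infty x^{z-1}R(x)\,dx$ equals $M(z)/z$ minus the principal parts. It therefore extends holomorphically up to $\operatorname{Re}z=\sigma$, with polynomial growth.

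If $\chi$ is smooth with support in a compact set $I\subset(0,\infty)$, then $\int y^{-z}\chi(y)\,dy$ decays faster than any power of $|\operatorname{Im}z|$. Mellin inversion and a shift of the contour give
$$\Big|\int R(xy)\chi(y)\,dy\Big|\le Kx^{-\sigma},\qquad x>0.\tag{5.3}$$
The constant depends on $\chi$ only through $I$ and bounds on finitely many derivatives.

Next let $H_s(x):=x^{-s}1_{[1,\infty)}(x)$. The event $\{A+B>x/2\}$ has probability $O(x^{-\sigma})$. On its complement, expand $A^s(x-B)^{-s}$ in powers of $B/x$. Uniformly for $s$ near each pole in $H$, this gives
$$\mathscr KH_s(x)=\sum_{0\le l<\sigma-\operatorname{Re}s}\binom{s+l-1}lE(A^sB^l)\,x^{-s-l}+O(x^{-\sigma}).\tag{5.4}$$
By Cauchy's formula, (5.4) may be differentiated with respect to $s$. Thus
$$R-\mathscr KR=\mathscr KH-H=G+O(x^{-\sigma}),$$
where $G$ is a finite linear combination of functions $x^{-s}\log^lx$ with $\operatorname{Re}s<\sigma$.

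We claim that $G=0$. The integral
$$\int R\big((xy-B)/A\big)\chi(y)\,dy=\int R(xy/A)\chi(y+B/x)\,dy$$
is bounded. By (5.3), its modulus is at most $KA^\sigma x^{-\sigma}$ if $B\le x\min I/2$. Taking expectations, we find $\int G(xy)\chi(y)\,dy=O(x^{-\sigma})$. Choose $\chi$ such that $\int y^{-s}\chi(y)\,dy\ne0$ for all exponents $s$ in $G$. If $G\neq0$, the smoothed function is again a nonzero combination of the same type, and such a combination is not $O(x^{-\sigma})$. This proves the claim.

It remains to remove the smoothing. Approximating the density in (D), write the law of $(A,B)$ as $\mu_0+\mu_1$. Here $\mu_0$ corresponds to a smooth density with compact support in $(0,\infty)^2$, or in $(0,\infty)$ in the affine case, and the signed measure $\mu_1$ satisfies
$$\int(1+a+b)^\sigma\,|\mu_1|(da,db)\le\tfrac12.$$
Split $\mathscr K=\mathscr K_0+\mathscr K_1$ accordingly. The substitution $y=1/a$ and (5.3) give $\mathscr K_0R(x)=O(x^{-\sigma})$; in the affine case the test function is translated by $b_1/(x-b_0)$. Hence $g:=R-\mathscr K_1R$ has finite norm $\sup_x(1+x_+)^\sigma|g(x)|$.

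Since $1+(ay+b)_+\le(1+a+b)(1+y_+)$, the operator $\mathscr K_1$ has norm at most $1/2$ for this norm, as well as for the supremum norm. Therefore $R=\sum_{l\ge0}\mathscr K_1^lg=O(x^{-\sigma})$. □

**PROOF OF THEOREM 2.1.** Apply Lemma 5.1 with $\sigma$ slightly larger than $\kappa+j$. The terms of $H$ with real exponents are $\sum_{l=0}^jc_lx^{-\kappa-l}$, where $c_0=c$. Compare coefficients in $\mathscr KH=H+O(x^{-\sigma})$ by means of (5.4):
$$(1-\varphi(\kappa+1))c_1=c\kappa E(A^\kappa B),$$
and, if $j=2$,
$$(1-\varphi(\kappa+2))c_2=c_1(\kappa+1)E(A^{\kappa+1}B)+\tfrac12c\kappa(\kappa+1)E(A^\kappa B^2).$$
The first equation gives $c_1=-c\kappa m$. Hence the shift by $m$ removes the term $x^{-\kappa-1}$ and changes the coefficient of $x^{-\kappa-2}$ to $c_2-c\kappa(\kappa+1)m^2/2$. Because $E(A^\kappa(B-mA))=-m$, this coefficient is $c$ times the second constant in (2.2). It is nonzero, since $B+m-mA>0$ on the event $\{A<1\}$, which has positive probability.

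The shift does not affect the leading terms with nonreal exponents. If $\delta_*\le j$, these contribute $cx^{-\kappa}\eta_j(x)$ times a nonzero trigonometric polynomial in $\log x$ without constant term. Collecting the dominant terms proves the theorem. □

Fix $j$ and omit it from $\eta_j$, $\delta_j$ and $p_j$. Since $F$ is continuous, inversion of (2.1) gives
$$F^{-1}(1-v)+m_j=x\Big(1+\gamma\eta(x)\big(p(\log x)+o(1)\big)\Big),\qquad x=(c/v)^\gamma,\quad v\downarrow0.\tag{5.5}$$
Define
$$h_u(t):=t^{\gamma\delta-\gamma}p(u-\gamma\log t).$$
Neither $h_u$ nor any limit of such functions belongs to $\mathscr E_j$. Indeed $\delta>0$, and if $j=2$ and $\delta=1$, then $p$ has only nonzero frequencies.

We eliminate normalizing constants with the ratios
$$S_t(z):=\frac{z(t)}{z(1)}\quad(j=1),\qquad S_t(z):=\frac{z(t)-z(1)}{z(1/2)-z(1)}\quad(j=2).$$
Their derivatives $S_t'$ at $z_\gamma$ satisfy $S_t'h=0$ for all $t$ if and only if $h\in\mathscr E_j$.

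**PROOF OF COROLLARY 2.1.** If $p$ is constant, then (5.5) gives (SO$_j$).

Conversely, assume (SO$_j$) with limit $\Psi$. This limit is a linear combination of functions $t^\xi\log^lt$ with real $\xi$ [de Haan and Ferreira (2006), Section 2.3 and Appendix B]. Let $v\downarrow0$ along a sequence for which $p(\log x+\cdot)\to p$. Expanding $S_t(F^{-1}(1-v\,\cdot))-S_t(z_\gamma)$ in two ways gives
$$\eta(x)\big(S_t'h_0+o(1)\big)=\Phi(v)\big(S_t'\Psi+o(1)\big).$$
Neither $S_t'h_0$ nor $S_t'\Psi$ vanishes for all $t$. Hence $h_0$ differs from a multiple of $\Psi$ by an element of $\mathscr E_j$. By linear independence of the power functions, $p$ is constant. □

The next lemma isolates the stochastic error. Its proof uses the standard blocking method; compare Drees (2000), Drees and Rootzén (2010) and Kulik, Soulier and Wintenberger (2019). Write $k=k_n$ and $V_n(t):=(n/k)\bar F(Q_n(t))$.

**LEMMA 5.2.** *Assume* (D) *and* (M$_0$), *and let $k\to\infty$ with $k=O(n^{1-\varepsilon})$ for some $\varepsilon>0$. Then $\sup_{0<t\le1}t/V_n(t)=O_P(1)$ and, for suitable versions,*
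$$\big\|k^{1/2}(V_n^{-\gamma}/\gamma-z_\gamma)-e_\gamma\big\|\longrightarrow0\quad\text{in probability}.$$

**PROOF.** Take the state space $[0,\infty)$, or $[b_0,\infty)$ in the affine case. By (D), the law of $Ax+B$ is continuous in $x$ in total variation. Since the iterates of (1.1) converge weakly to $F$, they also converge in total variation. So the chain is an irreducible, aperiodic T-chain, and compact sets are small. For $0<\xi<\min(1,\kappa)$ we have the drift inequality
$$E(Ax+B)^\xi\le\varphi(\xi)x^\xi+EB^\xi,\qquad\varphi(\xi)<1.$$
Hence the chain is geometrically $\beta$-mixing [Meyn and Tweedie (2009), Chapters 6 and 15].

Write $X_i=\Pi_iX_0+X_i'$. Here $(\Pi_i,X_i')$ is independent of $X_0$, and $X_i'$ is stochastically smaller than $X$. With $v=\bar F(u)$,
$$P\{X_0>u,X_i>u\}\le v\bar F(u/2)+\varphi(\xi)^iE\big((2X_0/u)^\xi1_{\{X_0>u\}}\big)\le Kv\big(v+\varphi(\xi)^i\big).\tag{5.6}$$
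Let $C_l(x)$ count the indices $i\le l$ with $\bar F(X_i)\le xk/n$. Bound the probability of a triple exceedance by that of its outer pair. For $l=O(\log^3n)$, (5.6) then yields
$$EC_l(x)^2\le EC_l(x)^3\le Klxk/n,\qquad0\le x\le2.\tag{5.7}$$
By regular variation,
$$\frac nkP\{\bar F(X_0)\le xk/n,\ \bar F(X_i)\le yk/n\}\to E\min(x,y\Pi_i^\kappa).$$
If also $l\to\infty$, then (5.6) and dominated convergence give $(n/(lk))E(C_l(x)C_l(y))\to r(x,y)$. By monotonicity this convergence is uniform on $[0,2]^2$, and the product of the means is negligible.

Put $E_n(x):=C_n(x)/k$ and $e_n(x):=k^{1/2}(E_n(x)-x)$. Split the sample into blocks of length $[\log^3n]$ separated by gaps of length $[\log^2n]$. By Eberlein (1984), the blocks may be replaced with independent copies at a total variation cost $o(1)$. The same holds separately for the gaps.

As functions of a block, the $C_l(y)$, $y\le x$, are linearly ordered. They thus form a VC-subgraph class with envelope $C_l(x)$. For $N$ independent copies $C_l^{(i)}$, Theorem 2.14.1 of van der Vaart and Wellner (1996) and (5.7) give
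$$E\sup_{y\le x}\Big|k^{-1/2}\sum_{i=1}^N\big(C_l^{(i)}(y)-EC_l(y)\big)\Big|^2\le K\frac{Nl}nx.\tag{5.8}$$
So the gaps and the incomplete last block are negligible. By (5.7), the envelope satisfies Lindeberg's condition. Theorem 2.11.22 of the same book now yields $e_n\to e$ weakly in the supremum norm on $[0,2]$, with $e$ continuous.

Apply Chebyshev's inequality to (5.8) at dyadic points $x$, with threshold $\Lambda x^{1/3}$. The probabilities sum to at most $K/\Lambda^2$. With threshold $\Lambda k^{1/2}x$ and dyadic $x\ge1/(\Lambda k)$, they sum to at most $K/\Lambda$. Also $P\{E_n(1/(\Lambda k))>0\}\le1/\Lambda$. Therefore
$$\sup_{0<x\le2}x^{-1/3}|e_n(x)|=O_P(1),\qquad\sup_{0<x\le2}E_n(x)/x=O_P(1).\tag{5.9}$$
The first bound carries over to $e$.

We have $E_n(V_n(t)-)\le t<E_n(V_n(t))$, and $V_n(1)\le2$ with probability tending to 1. So (5.9) gives, uniformly in $t$,
$$t/V_n(t)=O_P(1),\qquad|V_n(t)-t|=O_P\big(k^{-1/2}V_n(t)^{1/3}\big).$$
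In particular, $V_n(t)/t\to1$ uniformly for $t\ge k^{-2/3}$. It follows that the weighted supremum of $k^{1/2}|V_n(t)^{-\gamma}-t^{-\gamma}|$ is $O_P(\tau^{1/12})$ on $[k^{-2/3},\tau]$ and $O_P(1/\log k)$ on $(0,k^{-2/3}]$. On $[\tau,1]$, Vervaat's (1972) lemma and the delta method give convergence to $e_\gamma$. Letting $\tau\downarrow0$ proves weak convergence with respect to $\|\cdot\|$. The versions are supplied by the representation theorem. □

**PROOF OF THEOREM 3.1.** Almost surely $Q_n=F^{-1}(1-kV_n/n)$. So (5.5) gives, uniformly in $t$,
$$\frac{Q_n+m_j}{\gamma x_n}=\frac{V_n^{-\gamma}}\gamma+V_n^{-\gamma}\eta(x_nV_n^{-\gamma})\big(p(\log x_n-\gamma\log V_n)+o_P(1)\big).\tag{5.10}$$
Suppose first that $k\le n^{1-\varepsilon}$. By Lemma 5.2, the last term divided by $\eta(x_n)$ is $O_P(t^{-\gamma})$ uniformly on $(0,1]$. It equals $h_{\log x_n}(t)+o_P(1)$ uniformly on each $[\tau,1]$. Hence
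$$\Big\|k^{1/2}\Big(\frac{Q_n+m_j}{\gamma x_n}-z_\gamma\Big)-e_\gamma-\lambda_nh_{\log x_n}\Big\|=o_P(1+\lambda_n).\tag{5.11}$$
In this range $\lambda_n\asymp(k/N_{n,j})^{1/2+\gamma\delta}$. Thus $k=o(N_{n,j})$ implies (W$_j$). By (5.5), the stated $a_n$ equals $\gamma x_n(1+o(k^{-1/2}))$, so it may replace $\gamma x_n$.

Conversely, suppose that $k\ne o(N_{n,j})$, and fix a small $\varepsilon>0$. Pass to a subsequence along which $k/N_{n,j}$ stays bounded away from 0, $h_{\log x_n}$ converges to some $h$, and either $k\le n^{1-\varepsilon}$ throughout or $k>n^{1-\varepsilon}$ throughout. Choose $t\in(0,1)$ with $S_t'h\ne0$. If (W$_j$) held, then
$$T_n:=k^{1/2}\big(S_t(Q_n)-S_t(z_\gamma)\big)$$
would converge weakly to $S_t'e_\gamma$, whatever the normalizing constants.

If $k\le n^{1-\varepsilon}$, then (5.11) gives
$$T_n=S_t'e_\gamma+\lambda_n\big(S_t'h+o_P(1)\big)+o_P(1).$$
Since $\lambda_n$ stays bounded away from 0, this is a contradiction.

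If $k>n^{1-\varepsilon}$ with $\varepsilon$ small, then $\lambda_n/\log n\to\infty$. The covariance of two exceedance indicators is bounded both by their mean and by the mixing coefficient. Hence $\operatorname{Var}e_n(x)=O(\log n)$ uniformly for $x\le2$, and $V_n(s)-s=O_P(k^{-1/2}\log n)$ for each fixed $s$. Now (5.10) gives $T_n=\lambda_n(S_t'h+o_P(1))$, which diverges. □

**PROOF OF COROLLARY 3.1.** We use the following facts from Drees [(2000), Sections 3 and 4]. Each estimator is a functional of $Q_n$ that takes the value $\gamma$ at $z_\gamma$. The functional is scale invariant for $j=1$, and location and scale invariant for $j=2$. The delta method applies to it with respect to $\|\cdot\|$, and the derivative is integration with respect to
$$\nu_1(dt)=\gamma\big(t^\gamma dt-\varepsilon_1(dt)\big),$$
$$\nu_2(dt)=\frac{(1+\gamma)^2}\gamma\big(t^\gamma-(1+2\gamma)t^{2\gamma}\big)dt+(1+\gamma)\varepsilon_1(dt),$$
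where $\varepsilon_1$ is the Dirac measure at 1.

Integration gives $\int t^{\zeta-\gamma}\nu_j(dt)=w_j(\zeta)$, and hence $\int h_u\,d\nu_j=\tilde p_j(u)$. To obtain (3.1), apply the delta method to (5.11) along subsequences on which $\lambda_nh_{\log x_n}$ converges.

None of the factors $w_j(\gamma\delta_j-i\gamma\omega)$ vanishes, because $p_2$ has no constant term if $\delta_2=1$. So $\tilde p_j$ has the same frequencies as $p_j$. If $k/N_{n,j}$ has a positive finite limit, so does $\lambda_n$. Moreover, $\log x_n$ tends to infinity with increments tending to 0. Thus $\tilde p_j(\log x_n)$ converges if and only if $p_j$ is constant, and in that case the limit is nonzero. □

**PROOF OF PROPOSITION 2.1.** (i) With probability $\tau$, let $B$ be uniform on $(1,1+\tau)$. Otherwise let it be uniform on $(0,e^{-1/\tau})$. As $\tau\downarrow0$, the series representation of $X$ shows that $EX^\xi\to0$ for $0<\xi<\kappa$. Since $\varrho_N(s;y,b)\to1$ as $(y,b)\to(0,1)$, the bound (5.1) gives $\psi_N/\tau\to1$ locally uniformly. Also $E(A^{s-l}B^l)=O(\tau)$ for $l\ge1$.

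Induction in (5.2) now yields $M/\tau\to1/(1-\varphi)$, locally uniformly off the discrete set $\{s+l:\varphi(s)=1,\ l\in\mathbb N_0\}$. By the maximum principle, each of the finitely many roots in question is a pole of $M$ for all small $\tau$.

For lognormal $A$ we have $\varphi(s)=\exp(\varsigma^2s(s-\kappa)/2)$. The roots $\kappa+\delta+i\omega$ with $\delta>0$ are simple and are given by
$$\omega^2=\delta(\kappa+\delta),\qquad\varsigma^2\omega(\kappa+2\delta)\in4\pi\mathbb Z.$$
By the choice of $\varsigma$, the smallest such $\delta$ can be made equal to any positive number.

(ii) Here
$$\varphi(s)=\frac{\Gamma(3+s)\Gamma(\kappa+3-s)}{2\Gamma(\kappa+3)}.$$
If $X$ has a density proportional to $x^2(1+x)^{-\kappa-3}$, then
$$EX^s=\frac{\Gamma(3+s)\Gamma(\kappa-s)}{2\Gamma(\kappa)}=\varphi(s)E(1+X)^s.$$
So this is the stationary law, and $M$ has only real poles. As $\kappa\to\infty$, $\varphi(\kappa+\zeta/\log\kappa)\to e^\zeta$ locally uniformly. Hurwitz's theorem gives a root with $\zeta\to2\pi i$.

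(iii) Here $\varphi(s)=\Gamma(1+s)\Gamma(\kappa+1-s)/\Gamma(\kappa+1)$. For a Pareto variable $X$ we have $EX^s=\kappa/(\kappa-s)$ and $E(X-1)^s=\varphi(s)EX^s$. □

We turn to the ARCH(1) process. By scaling we may assume $b=\alpha$, so that $B=A$.

**PROOF OF THEOREM 4.1(i).** The series for the digamma function shows that, for $\operatorname{Re}s\ge\kappa$ and $\operatorname{Im}s>0$,
$$\operatorname{Re}L'(s)\ge L'(\kappa)>0,\qquad\operatorname{Im}L'(s)>0.$$
Hence, in this quadrant, $\{\operatorname{Re}L=0\}$ is a curve $\sigma(\omega)+i\omega$ that starts at $\kappa$. Along it,
$$\sigma'(\omega)=\frac{\operatorname{Im}L'}{\operatorname{Re}L'}>0,\qquad\frac d{d\omega}\operatorname{Im}L=\frac{|L'|^2}{\operatorname{Re}L'}\ge L'(\kappa).$$
This proves the existence and uniqueness of $s_\alpha$. It also shows that $s_\alpha$ and $\bar s_\alpha$ are simple roots of $\varphi=1$, and that all other nonreal roots in the right half-plane have larger real parts.

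For $\sigma>\kappa$, let $\sigma+i\omega$ be the point of the curve with real part $\sigma$, and let $\Theta(\sigma):=\operatorname{Im}L(\sigma+i\omega)$. Then $\operatorname{Re}s_\alpha-\sigma$ has the sign of $2\pi-\Theta(\sigma)$. With $u_l:=\omega/(\sigma+\frac12+l)$, the Weierstrass product gives
$$L(\sigma)=\frac12\sum_{l\ge0}\log(1+u_l^2),\qquad\Theta(\sigma)=\omega L'(\sigma)+\sum_{l\ge0}(u_l-\arctan u_l).\tag{5.12}$$
Since $\sum u_l^2\le\omega^2/\sigma$, it follows that
$$\Theta(\sigma)^2\ge2\sigma L(\sigma)L'(\sigma)^2.\tag{5.13}$$

Put $a:=L(\kappa+1)=\log(\alpha(2\kappa+1))$. The remainder $\theta$ in Stirling's formula for $\log\Gamma$ is positive, decreasing and convex. The equation $L(\kappa)=0$ reads
$$\kappa(a-1)=\theta(\tfrac12)-\theta(\kappa+\tfrac12),\qquad\theta(\tfrac12)=(1-\log2)/2.$$
Hence $a$ decreases in $\kappa$, starting from $\log\bar\alpha<1.271$. It equals $\log3$ at $\kappa=1$, and $1<a<1+0.1535/\kappa$.

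*The bound $\delta(\alpha)<2$.* Let $u:=\kappa+5/4$. We use $(\Gamma'/\Gamma)(x+\frac12)>\log x$, and $\log(y/x)\ge2(y-x)/(y+x)$ for $y\ge x$. These give
$$L(\kappa+2)=2a+\log\frac{2\kappa+3}{2\kappa+1}\ge2+\frac1{\kappa+1},\qquad L'(\kappa+2)\ge a+\log\frac{\kappa+2}{\kappa+1/2}\ge1+\frac3{2u}.$$
By (5.13),
$$\frac{\Theta(\kappa+2)^2}4\ge\Big(u+\frac54+\frac1{2u}\Big)\Big(1+\frac3{2u}\Big)^2\ge u+4.25+\frac{6.5}u+\frac{4.3}{u^2}.$$
The last function is convex. Its minimum, attained near $u=3.05$, exceeds $9.89>\pi^2$.

*The case $\alpha\le0.07$.* By convexity, $L'(\kappa+1)\ge a>1$. So (5.13) gives
$$\Theta(\kappa+1)^2>2\kappa+2>1+\mathrm e/0.07>4\pi^2.$$

*The case $\alpha\ge0.1$.* Here $\kappa<14$, since $\kappa$ decreases in $\alpha$ and $\kappa=14$ corresponds to $\alpha=\mathrm e^a/29<0.1$. Take $\sigma=\kappa+1$ and $z:=\kappa+3/2$. We use $u-\arctan u\le(u/3)\log(1+u^2)$ and $(\Gamma'/\Gamma)(z)<\log z-1/(2z)$. Then (5.12) gives $\Theta(\kappa+1)\le\omega S$ with
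$$S:=a\Big(1+\frac2{3z}\Big)+\log\frac z{z-1}-\frac1{2z},$$
which decreases in $\kappa$. Comparing the first sum in (5.12) with an integral gives
$$a\ge J(\omega,z):=\omega\arctan\frac\omega z-\frac z2\log\Big(1+\frac{\omega^2}{z^2}\Big).$$
The function $J$ increases in $\omega$ and decreases in $z$. In the following table, $a$ and $S$ are bounded at the left endpoint of each interval, and $J$ at the right endpoint.

| $\kappa$ | $a\le$ | $S\le$ | $\bar\omega$ | $J(\bar\omega,z)\ge$ |
|---|---|---|---|---|
| $(0,1/3]$ | 1.271 | 2.602 | 2.40 | 1.28 |
| $[1/3,1]$ | 1.271 | 2.249 | 2.75 | 1.29 |
| $[1,4]$ | 1.099 | 1.703 | 3.65 | 1.13 |
| $[4,9]$ | 1.039 | 1.275 | 4.90 | 1.10 |
| $[9,12]$ | 1.018 | 1.136 | 5.50 | 1.09 |
| $[12,14]$ | 1.013 | 1.103 | 5.69 | 1.02 |

In each row $\omega<\bar\omega$, and therefore $\Theta(\kappa+1)<6.28<2\pi$.

*The limit $\alpha\downarrow0$.* We have $\kappa\sim\mathrm e/(2\alpha)$ and $L'(\kappa)\to1$. Locally uniformly in $w$,
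$$L(\kappa+w)=L'(\kappa)w+\frac{w^2}{2\kappa}+O(\kappa^{-2}).$$
By Hurwitz's theorem, $s_\alpha-\kappa\to2\pi i$. Taking real parts gives $\delta(\alpha)\sim2\pi^2/\kappa$. □

For part (ii) we need stationary expectations at complex $\alpha$. For $\operatorname{Re}\alpha>0$, let
$$k_\alpha(y):=(2\pi\alpha y)^{-1/2}e^{-y/(2\alpha)},\qquad P_\alpha f(x):=\int_0^\infty f(y(1+x))k_\alpha(y)\,dy.$$
Then $\int k_\alpha=1$, and for real $\alpha$ the operator $P_\alpha$ is the transition operator of the chain. For $p>0$, let $\alpha_p:=(E|Z_1|^{2p})^{-1/p}$ be the parameter at which $\kappa=p$. We have
$$I_p(\alpha):=\int_0^\infty y^p|k_\alpha(y)|\,dy=(\cos\arg\alpha)^{-p-1/2}(|\alpha|/\alpha_p)^p.$$
Put $\epsilon:=\min(1,p)$ and
$$\Omega_p:=\{\alpha:\operatorname{Re}\alpha>0,\ I_\epsilon(\alpha)<1,\ I_p(\alpha)<1\}.$$
This set is open and connected, and it meets the real axis in $(0,\alpha_p)$. Finally, let
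$$f_s(x):=(1+x)^s-x^s,\qquad g_s(x):=f_s(x)-sx^{s-1}.$$

**LEMMA 5.3.** *The function $(\alpha,s)\mapsto Ef_s(X)$ extends from real $\alpha$ to a holomorphic function $D(\alpha,s)$ on $\Omega_p\times\{\epsilon<\operatorname{Re}s<p+1\}$. Likewise, $Eg_s(X)$ extends holomorphically to $\Omega_p\times\{1+\epsilon<\operatorname{Re}s<p+2\}$.*

**PROOF.** Fix a compact subset of $\Omega_p$, and choose $q<1$ larger than the maxima of $I_\epsilon$ and $I_p$ on it. Then $I_p(\alpha)(1+y)^{p-\epsilon}\le qy^{p-\epsilon}+K$ for $y>0$. So, for a sufficiently small $\tau>0$,
$$I_\epsilon(\alpha)+\tau I_p(\alpha)(1+y)^{p-\epsilon}\le q(1+\tau y^{p-\epsilon}).$$
Consequently the seminorm
$$[f]:=\sup_{0\le x<y}\frac{|f(y)-f(x)|}{(y-x)^\epsilon(1+\tau y^{p-\epsilon})}$$
satisfies $[P_\alpha f]\le q[f]$. It follows that
$$|P_\alpha^{l+1}f(0)-P_\alpha^lf(0)|=\Big|\int\big(P_\alpha^lf(y)-P_\alpha^lf(0)\big)k_\alpha(y)\,dy\Big|\le Kq^l[f].$$
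In the stated strips, $[f_s]$ and $[g_s]$ are locally bounded. Hence the holomorphic functions $P_\alpha^lf_s(0)$ and $P_\alpha^lg_s(0)$ converge locally uniformly in $(\alpha,s)$.

For real $\alpha<\alpha_p$ we have $P_\alpha^lf(0)=Ef(\Pi_1+\dots+\Pi_l)$. These sums increase to a variable with d.f. $F$ and finite $p$th moment. By dominated convergence, the limit is $Ef(X)$. □

**PROOF OF THEOREM 4.1(ii).** By Lemma 5.1 and the first part of the preceding proof of (i), every nonreal pole of $M$ other than $s_\alpha$ and $\bar s_\alpha$ has real part greater than $\operatorname{Re}s_\alpha$. At $s_\alpha$ there is at most a simple pole. Let $\mathscr D$ be the set of those $\alpha$ for which there is none. Since $\delta(\alpha)<2$, expansion (4.1) for $\alpha\notin\mathscr D$ follows from Theorem 2.1 with $j=2$. It remains to prove that $\mathscr D$ has no accumulation point in $(0,\bar\alpha)$.

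*Step 1: $\mathscr D$ is the zero set of an analytic function.* From $M(s)=\varphi(s)E(1+X)^s$ we obtain
$$(1-\varphi(s))M(s)=\varphi(s)Ef_s(X),\qquad0<\operatorname{Re}s<\kappa+1.$$
The identity $Ef_s(X)=Eg_s(X)+sM(s-1)$ continues the right-hand side to $1<\operatorname{Re}s<\kappa+2$. By part (i), $s_\alpha$ lies in this strip. Moreover, $\varphi(s_\alpha-1)=1/(\alpha(2s_\alpha-1))$ is not real. So $\mathscr D$ is the zero set of
$$\Delta(\alpha):=Eg_{s_\alpha}(X)+\frac{s_\alpha\,Ef_{s_\alpha-1}(X)}{\alpha(2s_\alpha-1)-1},$$
and $\Delta(\alpha)=Ef_{s_\alpha}(X)$ whenever $\delta(\alpha)<1$.

By the implicit function theorem, $s_\alpha$ is real analytic in $\alpha$. Near a given $\alpha$, choose $p>0$ with $\operatorname{Re}s_\alpha-2<p<\kappa$. Then $\operatorname{Re}s_\alpha>1+\min(1,p)$, because $\delta(\alpha)>1$ if $\alpha\ge0.1$, and $\kappa>13$ otherwise. Lemma 5.3 shows that $\Delta$ is real analytic on $(0,\bar\alpha)$. It therefore suffices to prove that $\Delta\not\equiv0$.

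*Step 2: continuation to an integer exponent.* Let $N$ be a large integer and $p:=N-1/2$. Put $\ell(s):=L(s)-s\log\alpha$, which does not depend on $\alpha$. On the rectangle
$$\mathscr R:=\{w:\ |\operatorname{Re}w|<1/4,\ -1<\operatorname{Im}w<7\}$$
define
$$\hat\alpha(w):=\exp\frac{2\pi i-\ell(N+w)}{N+w}.$$
Note that $\hat\alpha(0)=\alpha_Ne^{2\pi i/N}$. Stirling's formula gives $\ell(s)=s\log(2s/\mathrm e)+\frac12\log2+O(1/|s|)$. Hence, uniformly on $\mathscr R$,
$$\log\frac{\hat\alpha(w)}{\alpha_N}=\frac{2\pi i-w}N+O(N^{-2}),\qquad\log\frac{\alpha_p}{\alpha_N}=\frac1{2N}+O(N^{-2}).$$
It follows that
$$\log I_p(\hat\alpha(w))=-\operatorname{Re}w-\tfrac12+O(1/N),\qquad I_1(\hat\alpha(w))\to0.$$
So $\hat\alpha(\mathscr R)\subset\Omega_p$ for large $N$, and by Lemma 5.3 the function
$$\hat\Delta(w):=D(\hat\alpha(w),N+w)$$
is holomorphic on $\mathscr R$.

Recall that $s_\alpha-\kappa\to2\pi i$ as $\alpha\downarrow0$. For large $N$ and real $\alpha$ near $\alpha_N$, the point $w=s_\alpha-N$ thus lies in $\mathscr R$. It satisfies $\hat\alpha(w)=\alpha$ and $\hat\Delta(w)=\Delta(\alpha)$. If $\Delta$ vanished identically, then $\hat\Delta$ would vanish on an arc, and hence on all of $\mathscr R$. In particular, we would have
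$$D(\alpha_Ne^{2\pi i/N},N)=0.\tag{5.14}$$

*Step 3: (5.14) is impossible.* For real $\alpha<\alpha_p$ and integers $1\le l<N$, we have $\varphi(l)=(2l-1)!!\,\alpha^l<1$ and
$$\big(1-(2l-1)!!\,\alpha^l\big)EX^l=(2l-1)!!\,\alpha^l\sum_{i=0}^{l-1}\binom liEX^i.$$
Since $D(\alpha,N)=\sum_{l=0}^{N-1}\binom NlEX^l$, there is a polynomial $W$ with integer coefficients such that
$$D(\alpha,N)\prod_{l=1}^{N-1}\big(1-(2l-1)!!\,\alpha^l\big)=W(\alpha).$$
By the identity theorem this holds throughout $\Omega_p$. At $\alpha=\alpha_N$, every factor on the left is positive. Thus $W(\alpha_N)\ne0$.

By Bertrand's postulate there is a prime strictly between $N$ and $2N$. It divides $(2N-1)!!$ exactly once. Eisenstein's criterion shows that $y^N-(2N-1)!!$ is irreducible over $\mathbb Q$, and hence so is $(2N-1)!!\,\alpha^N-1$. Both $\alpha_N$ and $\alpha_Ne^{2\pi i/N}$ are roots of the latter polynomial. If $W$ vanished at one of them, it would vanish at the other. Therefore $W(\alpha_Ne^{2\pi i/N})\ne0$, which contradicts (5.14). □

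## REFERENCES

BAEK, C., PIPIRAS, V., WENDT, H. and ABRY, P. (2009). Second order properties of distribution tails and estimation of tail exponents in random difference equations. *Extremes* **12** 361–400.

BURACZEWSKI, D., DAMEK, E. and PRZEBINDA, T. (2015). On the rate of convergence in the Kesten renewal theorem. *Electron. J. Probab.* **20**.

CHAMAYOU, J.-F. and LETAC, G. (1991). Explicit stationary distributions for compositions of random functions and products of random matrices. *J. Theoret. Probab.* **4** 3–36.

DE CALAN, C., LUCK, J. M., NIEUWENHUIZEN, T. M. and PETRITIS, D. (1985). On the distribution of a random variable occurring in 1D disordered systems. *J. Phys. A* **18** 501–523.

DE HAAN, L. and FERREIRA, A. (2006). *Extreme Value Theory: An Introduction.* Springer, New York.

DE HAAN, L., MERCADIER, C. and ZHOU, C. (2016). Adapting extreme value statistics to financial time series: dealing with bias and serial dependence. *Finance Stoch.* **20** 321–354.

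DE HAAN, L. and STADTMÜLLER, U. (1996). Generalized regular variation of second order. *J. Austral. Math. Soc. Ser. A* **61** 381–395.

DREES, H. (2000). Weighted approximations of tail processes for β-mixing random variables. *Ann. Appl. Probab.* **10** 1274–1301.

DREES, H. and ROOTZÉN, H. (2010). Limit theorems for empirical processes of cluster functionals. *Ann. Statist.* **38** 2145–2186.

EBERLEIN, E. (1984). Weak convergence of partial sums of absolutely regular sequences. *Statist. Probab. Lett.* **2** 291–293.

GOLDIE, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* **1** 126–166.

JÖGI, P., SORNETTE, D. and BLANK, M. (1998). Fine structure and complex exponents in power-law distributions from random maps. *Phys. Rev. E* **57** 120–134.

KESTEN, H. (1973). Random difference equations and renewal theory for products of random matrices. *Acta Math.* **131** 207–248.

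KULIK, R., SOULIER, P. and WINTENBERGER, O. (2019). The tail empirical process of regularly varying functions of geometrically ergodic Markov chains. *Stochastic Process. Appl.* **129** 4209–4238.

MEYN, S. and TWEEDIE, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge Univ. Press.

STĂRICĂ, C. (1999). On the tail empirical process of solutions of stochastic difference equations. Preprint, Chalmers Univ. Gothenburg.

STONE, C. (1966). On absolutely continuous components and renewal theory. *Ann. Math. Statist.* **37** 271–275.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

VERVAAT, W. (1972). Functional central limit theorems for processes with positive drift and their inverses. *Z. Wahrsch. Verw. Gebiete* **23** 245–253.
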